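# Exponential Averaging of $n$-step Returns Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\lambda$-return averages $n$-step returns with exponentially decaying weights. These weights are computationally convenient, and several authors have suggested that other weights should estimate values better. We prove that, in the worst case, no estimator does. Over all Markov reward processes with given bounds on the Bellman noise, the value error, and the spectral gap, one backup toward a $\lambda$-return attains the exact minimax mean-squared error among all estimators based on a rollout, linear or nonlinear. The optimal $\lambda$, step size, and error have closed forms, and no other weighting of temporal-difference (TD) errors is optimal. We assume no model of the covariances between TD errors. We also show that this optimality carries over to learning with realizable linear features and independent rollouts. In high dimension, TD($\lambda$) attains the best leading constant in the sample complexity of any return-based learner, while optimally tuned $n$-step TD can need about 23% more rollouts.

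## 1 Introduction

Most value-based reinforcement learning (RL) methods move a prediction toward a target computed from subsequent experience. The $\lambda$-return (Sutton, 1988; Watkins, 1989) has been a standard target for over three decades, and it underlies Generalized Advantage Estimation (Schulman et al., 2016). Its exponential weights are what make eligibility traces possible. Whether they are also the right weights statistically is a separate question.

Previous work gives reasons to doubt it. Konidaris et al. (2011) derived the $\lambda$-return as a maximum-likelihood estimator, but under a model that they argued is inaccurate. They and Thomas et al. (2015) proposed replacements. Daley et al. (2024a) showed, under a model of equally variable and equally correlated TD errors, that averaging $n$-step returns lowers variance at a fixed contraction modulus. They asked which average is best, and suggested weights that fall faster than an exponential at first and more slowly later. Daley et al. (2024b) studied the larger family of all linear weightings of TD errors.

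Other work selects $\lambda$ while taking the exponential form as given. It does so through special chains (Sutton & Singh, 1994), exact error curves for a known model (Singh & Dayan, 1998), upper bounds (Kearns & Singh, 2000), Bayesian averaging (Downey & Sanner, 2010), or a greedy bias-variance objective (White & White, 2016). Recent statistical theory compares TD with Monte Carlo estimation (Cheikhi & Russo, 2023; Pan & Schölkopf, 2026) and analyzes TD($\lambda$) for a given $\lambda$ (Mou et al., 2021). The closest minimax result is that of Duan & Wainwright (2022), who prove that suitable multistep methods are optimal up to constant and logarithmic factors on a single trajectory. Bounds of that precision do not single out one weighting.

In this paper, we solve the problem of choosing a return exactly. We fix three numbers: the noise in the environment, the error of the current value function, and the spectral gap of the chain. We then ask which estimator has the smallest worst-case mean-squared error. The answer is an ordinary $\lambda$-return backup, with explicit $\lambda$ and step size. We call this the *minimax property* of the $\lambda$-return (Theorem 3.5). The competitors include every average of $n$-step returns, every rule that adapts its weights to the rollout, and every other nonlinear estimator. To our knowledge, no exact minimax result for return estimators was previously known.

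The minimax property has three further consequences. It identifies the weights of least worst-case variance for a given rate of expected progress. It shows that any fixed number of bootstraps can be worse by an unbounded factor. Finally, it leads to a finite-time bound for TD($\lambda$) whose leading constant we match, in high dimension, with an information-theoretic lower bound.

## 2 Background

A fixed policy $\pi$ induces a Markov reward process (MRP), in which $(R_{t+1},S_{t+1})$ is drawn from a distribution that depends on $S_t$. The state space may be finite or continuous. Action values are covered by treating state-action pairs as states. We assume that $S_0$ is drawn from a stationary distribution $d$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(d)$. The transition operator $(Pf)(s)=\mathbb E[f(S_1)\mid S_0=s]$ satisfies $\|Pf\|\le\|f\|$.

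Let $\gamma\in(0,1]$. The value function $v_\pi\in L^2(d)$ solves
$$v_\pi(s)=\mathbb E[R_1+\gamma v_\pi(S_1)\mid S_0=s].$$
When $\gamma=1$, the rewards have mean zero and $v_\pi$ is a differential value function. The agent holds an estimate $v$, which may come from any function approximator. Its error is $e=v-v_\pi$. The *Bellman noise* and the TD error are
$$\varepsilon_t=R_{t+1}+\gamma v_\pi(S_{t+1})-v_\pi(S_t),$$
$$\delta_t=R_{t+1}+\gamma v(S_{t+1})-v(S_t)=\varepsilon_t+\gamma e(S_{t+1})-e(S_t).\tag{1}$$
By the Markov property, the $\varepsilon_t$ are martingale differences.

The $n$-step return and the $\lambda$-return from time $0$ are
$$G^{(n)}=v(S_0)+\sum_{t=0}^{n-1}\gamma^t\delta_t,\qquad G^\lambda=v(S_0)+\sum_{t=0}^\infty(\gamma\lambda)^t\delta_t .$$
For $\lambda<1$ we have $G^\lambda=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}G^{(n)}$, and $\lambda=1$ gives the Monte Carlo return. A backup with target $\hat G$ and step size $\alpha$ produces the estimate $v(S_0)+\alpha(\hat G-v(S_0))$. Backups toward averages of $n$-step returns are instances of the *linear backup*
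$$U^w=v(S_0)+\sum_{t=0}^\infty w_t\delta_t,\qquad \sum_t|w_t|<\infty,\tag{2}$$
where the step size is absorbed into $w$.

More generally, an *estimator* $U$ is any measurable function of the rollout $(v(S_t),R_{t+1})_{t\ge0}$ and of independent randomness. Its *risk* is $\mathbb E[(U-v_\pi(S_0))^2]$. Section 4 shows that the risk of a backup governs the progress of a TD update with linear features.

## 3 Minimax Analysis

We first define the class of problems and compute the bias and variance of the $\lambda$-return (Section 3.1). We then establish the minimax property (Section 3.2) and use it to minimize variance at a fixed modulus (Section 3.3). We end with a comparison to returns that bootstrap only a few times (Section 3.4).

### 3.1 Characterizing $\lambda$-Return Bias and Variance

Fix $\sigma>0$, $\Delta>0$, and $\rho\in[0,1]$ with $\gamma\rho<1$.

**Assumption 3.1** (Noise). $\mathbb E[\varepsilon_0^2]\le\sigma^2$.

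**Assumption 3.2** (Value error). The error $e$ has mean zero under $d$, and $\|e\|\le\Delta$.

**Assumption 3.3** (Spectral gap). $\langle f,Pf\rangle\le\rho\|f\|^2$ for every mean-zero $f\in L^2(d)$.

Let $\mathcal M$ be the set of all pairs of an MRP and a function $v$ that satisfy these assumptions. Estimators may depend on $(\gamma,\rho,\sigma,\Delta)$.

The class is broad. The noise may have any distribution, vary across states, and be correlated with the next state. The chain may be nonreversible or periodic. Every finite irreducible chain satisfies Assumption 3.3 for some $\rho<1$, and the assumption is vacuous when $\rho=1$. The mean-zero condition only removes a constant offset from $v$. Appendix A discusses these points.

**Lemma 3.4.** *Let $\lambda\in[0,1]$ with $x=\gamma\lambda<1$, and let $Z=G^\lambda-v(S_0)$. Define*
$$f=(I-xP)^{-1}e,\qquad q=xf-Pf,\qquad A=\frac{1-\gamma x}{1-x^2},\qquad B=\frac{\gamma-x}{1-x^2}.$$
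*Under Assumption 3.1, the following hold for every $e\in L^2(d)$.*

*(i) We have $Ae+Bq=(I-\gamma P)f$ and*
$$Z=-(Ae+Bq)(S_0)+\sum_{t\ge0}x^tm_t,$$
*where the $m_t=\varepsilon_t+(\gamma-x)\big(f(S_{t+1})-Pf(S_t)\big)$ are martingale differences.*

*(ii) We have $\|q\|\le\|e\|$ and*
$$\sqrt{\mathbb E\operatorname{Var}[Z\mid S_0]}\le\frac{\sigma}{\sqrt{1-x^2}}+B\sqrt{\|e\|^2-\|q\|^2}.$$

*(iii) If $e$ has mean zero and Assumption 3.3 holds, then*
$$\langle q,e\rangle\ge\frac{x-\rho}{1-x\rho}\|e\|^2.$$

*Proof.* See Appendix B.1.

Thus one function, $q$, controls the effect of the dynamics. The more closely $q$ aligns with $e$, the more error the expected update removes and the less variance bootstrapping can add. The spectral gap guarantees a minimum amount of alignment.

### 3.2 The Minimax Property

Define
$$b=\frac{\Delta\sqrt{1-\rho^2}}{\sigma},\qquad \mu=\min\Big\{\gamma,\ \frac{\rho+b}{1+\gamma b}\Big\},\qquad \nu(x)=\frac{\sigma^2(1-x^2)}{(1-\gamma x)^2}.\tag{3}$$

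**Theorem 3.5** (Minimax property of the $\lambda$-return). *The minimax risk over all estimators is*
$$\inf_U\ \sup_{\mathcal M}\ \mathbb E\big[(U-v_\pi(S_0))^2\big]=\mathcal R^*:=\frac{\Delta^2\,\nu(\mu)}{\Delta^2+\nu(\mu)}.$$
*It is attained by the backup $U^*=v(S_0)+\alpha^*\big(G^{\lambda^*}-v(S_0)\big)$, where*
$$\lambda^*=\frac\mu\gamma\in(0,1],\qquad \alpha^*=\frac{\Delta^2}{\Delta^2+\nu(\mu)}\cdot\frac{1-\mu\rho}{1-\gamma\rho}\in(0,1).$$
*Every other linear backup has strictly larger worst-case risk.*

*Proof.* See Appendix B.2.

The proof exhibits a saddle point, as in robust filtering (Kassam & Poor, 1985). We construct a Gaussian MRP on which $U^*$ is the conditional expectation of $v_\pi(S_0)$ given the rollout. This step is related to the classical optimality of exponential smoothing in particular linear models (Muth, 1960; Kalman, 1960). We also show that no member of $\mathcal M$ is harder for $U^*$ than this one. That step frees the result from any model of the TD errors.

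The formula for $\lambda^*$ determines when bootstrapping is useful:

- Bootstrapping lowers the worst-case risk if and only if $\rho+(1-\gamma^2)b<\gamma$. In particular, a Monte Carlo backup is minimax when nothing is known about mixing.
- The optimal $\lambda$ is nondecreasing in $\Delta/\sigma$. As the value error vanishes, it tends to $\min\{1,\rho/\gamma\}$. The weights $(\gamma\lambda)^t$ then decay at the mixing rate or the discount rate, whichever is faster.
- Every $\lambda\in(0,1)$ is optimal for some class, as can be seen by taking $\rho=0$ and varying $\Delta/\sigma$.

For example, $\gamma=0.99$, $\rho=0.9$, and $\Delta=\sigma$ give $\lambda^*\approx0.943$.

The lower bound does not depend on continuous states or on hiding the states from the estimator. It holds for finite, fully observed MRPs whenever the rollout has finite length.

**Proposition 3.6** (Finite MRPs with observed states). *Fix $T<\infty$. Allow estimators to see the state space, the whole function $v$, and $(S_0,R_1,S_1,\dots,R_T,S_T)$. Their minimax risk over the finite-state members of $\mathcal M$ lies between $\mathcal R^*$ and $(\sqrt{\mathcal R^*}+2\Delta\mu^T)^2$. The upper bound holds for $U^*$ truncated after $T$ TD errors.*

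*Proof.* See Appendix B.3.

### 3.3 Minimum Variance at a Fixed Modulus

Daley et al. (2024a) compare the variances of returns that make equal expected progress. We make the same comparison over $\mathcal M$. Define the *effective modulus* and worst-case variance of a linear backup by
$$\beta(w)=\sup_{\mathcal M,\ e\ne0}\frac{\mathbb E\big[e(S_0)\,(U^w-v_\pi(S_0))\big]}{\|e\|^2},\qquad V(w)=\sup_{\mathcal M}\ \mathbb E\operatorname{Var}[U^w\mid S_0].$$
The quantity $1-\beta(w)$ is the guaranteed drift toward $v_\pi$ that drives finite-time analyses of TD learning (Bhandari et al., 2018). For an average $\sum_nc_nG^{(n)}$, the effective modulus is at most the usual contraction modulus $\sum_nc_n\gamma^n$.

**Corollary 3.7** (Minimum-variance weights). *If $\beta(w)<1$, then*
$$V(w)\ge(1-\beta(w))^2\,\nu(\mu).$$
*Equality holds if and only if $w_t=s(\gamma\lambda^*)^t$ for all $t$ and some $s>0$.*

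*Proof.* See Appendix B.4.

This problem differs from the one posed by Daley et al. (2024a) in three ways. It uses the true variance, it lets the modulus benefit from mixing, and it treats the step size as part of the design. Under this criterion, no departure from exponential decay helps.

### 3.4 Case Study: Returns with Few Bootstraps

An $n$-step return bootstraps once, and the piecewise $\lambda$-return of Daley et al. (2024a) bootstraps twice. Such returns are cheap, but they cannot approach the minimax risk uniformly.

**Proposition 3.8.** *Let $\gamma=1$ and $\rho=0$. A backup toward a fixed average of $\ell$ different $n$-step returns, with any fixed step size, has worst-case risk at least $\Delta^2/(\ell+1)$. In contrast, $\mathcal R^*\le\sigma(\sigma+2\Delta)$. For each $\ell$, the ratio tends to infinity as $\sigma/\Delta\to0$.*

*Proof.* See Appendix B.5.

## 4 Finite-Time Analysis

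We now ask whether the best backup also gives the fastest learning. We use the sampling model of Daley et al. (2024a), in which each update receives an independent rollout with $S_0\sim d$. Sample complexity counts rollouts. We write $|\cdot|$ for the Euclidean norm.

**Assumption 4.1** (Realizable features). Values are represented as $v_\theta(s)=\phi(s)^\top\theta$ with $\theta\in\mathbb R^D$. The features satisfy $\mathbb E_d[\phi]=0$, $\mathbb E_d[\phi\phi^\top]=I$, and $|\phi(s)|^2\le L$. Moreover, $v_\pi=v_{\theta^*}$ with $|\theta^*|\le\Delta$, and learning starts at $\theta_0=0$.

Necessarily $L\ge D$. After the mean reward is subtracted, tabular problems are included by taking an orthonormal basis of the mean-zero functions.

Consider the update
$$\theta_{t+1}=\theta_t+\frac{\alpha_t}{L}\big(\hat G-v_{\theta_t}(S_0)\big)\phi(S_0),\tag{4}$$
where $\hat G$ is computed from rollout $t$ using $v_{\theta_t}$. Let $e_t=v_{\theta_t}-v_\pi$, and let $U$ be the backup with target $\hat G$ and step size $\alpha_t$. Since $\|e_t\|=|\theta_t-\theta^*|$, expanding the square gives
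$$\mathbb E\big[\|e_{t+1}\|^2\mid\theta_t\big]\le\Big(1-\frac1L\Big)\|e_t\|^2+\frac1L\,\mathbb E\big[(U-v_\pi(S_0))^2\mid\theta_t\big],\tag{5}$$
with equality when $L=D$. The last term is the risk from Section 3.

This suggests a schedule. Set $\Delta_0=\Delta$. Let $\lambda_t$, $\alpha_t$, and $\mathcal R_t$ be the quantities of Theorem 3.5 with $\Delta_t$ in place of $\Delta$, and set
$$\Delta_{t+1}^2=(1-1/L)\Delta_t^2+\mathcal R_t/L.$$
Define
$$a=\min\{\rho,\gamma\},\qquad\nu_0=\nu(a)=\frac{\sigma^2(1-a^2)}{(1-\gamma a)^2}.$$

**Theorem 4.2** (Finite-time bound). *Under Assumptions 3.1, 3.3, and 4.1, update (4) with $\hat G=G^{\lambda_t}$ satisfies $\mathbb E\|e_t\|^2\le\Delta_t^2$ for all $t$. For $0<\eta\le\Delta$, we have $\mathbb E\|e_t\|^2\le\eta^2$ whenever*
$$t\ge L\left(\frac{\nu_0}{\eta^2}+\frac{4\sqrt{\nu_0}}{\eta}+2\log\frac\Delta\eta\right).$$

*Proof.* See Appendix B.6.

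To show that $\nu_0$ is the right constant, we compare against every algorithm that has the same information as a return-based update. A *return-based learner with look-ahead $T$* processes each rollout as follows:

1. It observes $\phi(S_0)$.
2. It chooses a vector $\vartheta$.
3. It observes $R_1,\dots,R_T$ and $v_\vartheta(S_1),\dots,v_\vartheta(S_T)$.

Its choices and its output $\hat\theta_t$ after $t$ rollouts may depend arbitrarily on everything it has observed. This allows nonlinear targets, target networks, adaptive step sizes, and iterate averaging. It excludes methods that also use the feature vectors of the later states directly.

Let $\mathcal E_t$ be the minimax value of $\mathbb E\|v_{\hat\theta_t}-v_\pi\|^2$ over these learners. The supremum is over all MRPs and features that satisfy Assumptions 3.1, 3.3, and 4.1 with $L=D$.

**Theorem 4.3** (Optimal learning constant). *If $D\ge2$ and $4a^T<1$, then*
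$$\frac{D\nu_0}{1+2T/D}\le\liminf_{t\to\infty}t\,\mathcal E_t\le\limsup_{t\to\infty}t\,\mathcal E_t\le\frac{D\nu_0}{(1-4a^T)^2}.$$
*The upper bound holds for TD learning with the $\lambda$-return truncated after $T$ TD errors, where $\lambda=a/\gamma$.*

*Proof.* See Appendix B.7.

The ratio of the two bounds tends to one when $a^T\to0$ and $T/D\to0$. Thus TD($\lambda$) is optimal, including the constant, when the look-ahead is long compared with $1/(1-a)$ and short compared with the number of parameters. The same is not true of $n$-step TD.

**Proposition 4.4** (Suboptimality of $n$-step TD). *Let $0<\rho<\gamma$ and $L=D\ge2$. There is an instance satisfying Assumptions 3.1, 3.3, and 4.1 on which update (4) with $\hat G=G^{(n_t)}$, for any deterministic sequences $(n_t)$ and $(\alpha_t)$, has*
$$\mathbb E\|e_t\|^2\ge\Big(\frac1{\Delta^2}+\frac{c\,t}{D\nu_0}\Big)^{-1},\qquad c=\sup_{n\ge1}\frac{(1-\rho^2)\big(\sum_{i<n}(\gamma\rho)^i\big)^2}{\sum_{i<n}\gamma^{2i}}<1 .$$
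*When $\gamma=1$ and $\rho\to1$, we have $c\to\max_{y>0}2(1-\exp(-y))^2/y\approx0.8145$.*

*Proof.* See Appendix B.8.

At high accuracy, $n$-step TD therefore needs at least $1/c$ times as many rollouts as TD($\lambda$) on this instance. This factor is about $1.23$ for slowly mixing undiscounted problems. The comparison is between actual errors: a lower bound for one method exceeds an upper bound for the other.

## 5 Conclusion

We have shown that a $\lambda$-return backup is an exact minimax estimator of a state's value, and that it is the only linear one. Exponential weights therefore have a statistical justification that does not involve eligibility traces. The same weights give the optimal learning constant in high dimension.

The results have limits. They are worst-case statements, so other weights may be better on a particular known MRP. The optimal parameters require upper bounds on $\rho$, $\sigma$, and $\Delta$, although conservative bounds still give valid guarantees. The learning results require realizable, whitened features and independent rollouts. They do not cover approximation error or overlapping returns along a single trajectory. It remains open whether exponential weights are still optimal in those settings or under off-policy sampling.

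## Appendix A: Discussion of the Assumptions

**Spectral gap.** Assumption 3.3 concerns only the symmetrized operator $(P+P^*)/2$. For a finite irreducible chain, this is an irreducible reversible transition operator, so its second-largest eigenvalue is below one. We may take $\rho$ to be the larger of that eigenvalue and zero. Our $\rho$ is a different quantity from the TD-error correlation denoted by the same letter in Daley et al. (2024a).

**Centering.** If $\gamma=1$, then $v_\pi$ is defined only up to a constant, which we choose so that $e$ has mean zero. If $\rho=1$, then $\mu=\gamma$ and the proof of Theorem 3.5 does not use centering.

In the remaining cases, Assumption 3.3 makes the chain ergodic. The time average of the TD errors then converges to $\bar\delta=-(1-\gamma)\mathbb E_d[e]$. Adding $\bar\delta/(1-\gamma)$ to $v$ centers $e$ without increasing its norm. Dropping the mean-zero condition therefore leaves the minimax risk of Theorem 3.5 unchanged, and the optimal estimator centers $v$ before applying $U^*$. This correction is closely related to reward centering (Naik et al., 2024).

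**Episodic tasks.** The upper bound in Theorem 3.5 also holds for episodic tasks. Let $P$ be the substochastic operator on nonterminal states, and let $d$ be the on-policy distribution, so that $dP\le d$. Extend functions by zero at termination. Impose Assumption 3.3 on all $f$, and omit centering. The two equalities in Appendix B.1(ii) that use stationarity become upper bounds, and the rest of the argument is unchanged.

## Appendix B: Proofs

### B.1 Proof of Lemma 3.4

We use the resolvent martingale decomposition familiar from Markov chain theory (Kipnis & Varadhan, 1986). For $\lambda=1$, the variance calculation goes back to Sobel (1982).

**(i)** Substituting $e=f-xPf$ and $q=xf-Pf$ gives $Ae+Bq=f-\gamma Pf$. Let $z=-(f-\gamma Pf)$. Then
$$\gamma e+xz=(\gamma-x)f,\qquad e+z=(\gamma-x)Pf .$$
Together with (1), these identities give $\delta_t+xz(S_{t+1})-z(S_t)=m_t$. Multiply by $x^t$ and sum over $t$. The sum telescopes, and it converges in $L^2$ by stationarity and because $x<1$. Each $m_t$ has conditional mean zero given the history up to $S_t$.

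**(ii)** Expanding both norms gives
$$\|e\|^2-\|q\|^2=(1-x^2)\big(\|f\|^2-\|Pf\|^2\big)\ge0.$$
By stationarity and the orthogonality of martingale differences,
$$\mathbb E\operatorname{Var}[Z\mid S_0]=\frac{\mathbb E[m_0^2]}{1-x^2},\qquad \mathbb E\big[(f(S_1)-Pf(S_0))^2\big]=\|f\|^2-\|Pf\|^2 .$$
The triangle inequality gives $\sqrt{\mathbb E[m_0^2]}\le\sigma+(\gamma-x)\sqrt{\|f\|^2-\|Pf\|^2}$, and the claim follows.

**(iii)** If $x=0$, then $q=-Pe$ and the claim is Assumption 3.3. Suppose that $x>0$. Since $P$ preserves means, $f$ has mean zero. Hence
$$\|e\|\,\|f\|\ge\langle e,f\rangle=\|f\|^2-x\langle Pf,f\rangle\ge(1-x\rho)\|f\|^2 .$$
It follows that $\|f\|\le\|e\|/(1-x\rho)$, and so $\langle e,f\rangle\le\|e\|^2/(1-x\rho)$. Because $xq=e-(1-x^2)f$,
$$x\langle q,e\rangle\ge\Big(1-\frac{1-x^2}{1-x\rho}\Big)\|e\|^2=\frac{x(x-\rho)}{1-x\rho}\|e\|^2.\qquad\blacksquare$$

### B.2 Proof of Theorem 3.5

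Equation (3) gives $0<\mu<1$ and $a\le\mu\le\gamma$, where $a=\min\{\rho,\gamma\}$. We apply Lemma 3.4 with $x=\mu$. Write $\nu=\nu(\mu)$ and $\alpha=\alpha^*$, and define
$$\tau=\frac{\Delta}{\sqrt{\Delta^2+\nu}},\qquad k=\frac{1-\gamma\rho}{1-\mu\rho},\qquad g=\frac{\mu-a}{1-\gamma\mu}.$$
Directly from the definitions,
$$\alpha k=\tau^2,\qquad\mathcal R^*=(1-\tau^2)\Delta^2=\tau^2\nu,\qquad\frac{\sigma}{\sqrt{1-\mu^2}}=A\sqrt\nu.\tag{6}$$

**Step 1: Parameter identities.** We claim that
$$k=A+B\tau,\qquad 0\le g\sigma\le\Delta\sqrt{1-a^2}.\tag{7}$$

*Case $\mu<\gamma$.* Here $a=\rho<\mu$. Solving $\mu=(\rho+b)/(1+\gamma b)$ for $b$ gives $g=b$, so the last inequality in (7) is an equality. Moreover,
$$\frac{\Delta^2}{\nu}=\frac{b^2(1-\gamma\mu)^2}{(1-\rho^2)(1-\mu^2)}=\frac{(\mu-\rho)^2}{(1-\rho^2)(1-\mu^2)}.$$
Since $(\mu-\rho)^2+(1-\rho^2)(1-\mu^2)=(1-\mu\rho)^2$, we obtain
$$\tau=\frac{\mu-\rho}{1-\mu\rho}.\tag{8}$$
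The identity
$$(1-\gamma\mu)(1-\mu\rho)+(\gamma-\mu)(\mu-\rho)=(1-\mu^2)(1-\gamma\rho)$$
now gives $A+B\tau=k$. Also $\alpha=\tau(\mu-\rho)/(1-\gamma\rho)<1$, because $\mu-\rho<\gamma-\rho\le1-\gamma\rho$.

*Case $\mu=\gamma$.* Here $A=k=1$, $B=0$, and $\alpha=\tau^2<1$. If $\rho\ge\gamma$, then $g=0$. Otherwise $a=\rho$, and the inequality $(\rho+b)/(1+\gamma b)\ge\gamma$ rearranges to $g\le b$. This proves (7).

**Step 2: Upper bound.** Consider any MRP that satisfies Assumptions 3.1 and 3.3. Let $e$ have mean zero and arbitrary norm, and set $p=q-\tau e$. If $\mu<\gamma$, then Lemma 3.4(iii) and (8) give $\langle p,e\rangle\ge0$. If $\mu=\gamma$, then $B=0$. In both cases,
$$B\langle p,e\rangle\ge0.\tag{9}$$

By Lemma 3.4(i), (6), and (7), the conditional bias of $U^*$ is
$$e-\alpha(Ae+Bq)=(1-\tau^2)e-\alpha Bp.$$
Define $N\ge0$ by
$$N^2=\|e\|^2-\|q\|^2=(1-\tau^2)\|e\|^2-2\tau\langle p,e\rangle-\|p\|^2.$$
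Lemma 3.4(ii), followed by the Cauchy–Schwarz inequality with weights $A$ and $B\tau$, gives
$$\mathbb E\operatorname{Var}[U^*\mid S_0]\le\alpha^2\Big(A\sqrt\nu+B\tau\cdot\frac N\tau\Big)^2\le\alpha^2k\Big(A\nu+\frac{BN^2}\tau\Big)=\alpha A\mathcal R^*+\alpha B\tau N^2 .$$
Add the squared bias and use $\alpha A+\alpha B\tau=\tau^2$. The risk of $U^*$ is at most
$$(1-\alpha A)(1-\tau^2)\|e\|^2+\alpha A\mathcal R^*-2\alpha B\langle p,e\rangle-\alpha B(\tau-\alpha B)\|p\|^2 .$$
The third term is nonpositive by (9). So is the fourth, because $\tau-\alpha B=\alpha A/\tau>0$. Therefore
$$\mathbb E\big[(U^*-v_\pi(S_0))^2\big]\le(1-\alpha A)(1-\tau^2)\|e\|^2+\alpha A\mathcal R^*.\tag{10}$$
Since $\alpha A\le\tau^2<1$, the right side is increasing in $\|e\|$. It equals $\mathcal R^*$ at $\|e\|=\Delta$. Hence $U^*$ has risk at most $\mathcal R^*$ throughout $\mathcal M$.

**Step 3: A least favorable MRP.** Take mutually independent variables
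$$S_0\sim\mathcal N(0,\Delta^2),\qquad\varepsilon_t\sim\mathcal N(0,\sigma^2),\qquad\xi'_t\sim\mathcal N\big(0,\ \Delta^2(1-a^2)-g^2\sigma^2\big).$$
The last variance is nonnegative by (7), and it is zero when $\mu<\gamma$. Define
$$\xi_t=g\varepsilon_t+\xi'_t,\qquad S_{t+1}=aS_t+\xi_t,\qquad R_{t+1}=\varepsilon_t+\gamma S_{t+1}-S_t,\qquad v\equiv0 .$$
This MRP is stationary, with $v_\pi(s)=-s$, $e(s)=s$, Bellman noise $\varepsilon_t$, and $\delta_t=R_{t+1}$. Its transition operator has the scaled Hermite polynomials as an orthogonal eigenbasis, with eigenvalues $1,a,a^2,\dots$. Since $a\le\rho$, it belongs to $\mathcal M$.

Here $Pe=ae$, so $f=e/(1-\mu a)$ and $(I-\gamma P)f=ke$. We also have $m_t=(k/A)\varepsilon_t$. This is immediate when $\mu=\gamma$. When $\mu<\gamma$, it follows from $\xi_t=g\varepsilon_t$ and $(\gamma-\mu)g/(1-\mu\rho)=B\tau/A$. By Lemma 3.4(i), the error of $U^*$ is
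$$X:=U^*-v_\pi(S_0)=(1-\tau^2)S_0+\frac{\tau^2}A\sum_{t\ge0}\mu^t\varepsilon_t .$$
Since $\sigma^2/A=(1-\gamma\mu)\nu$, equation (6) gives
$$\mathbb E[XS_0]=\mathcal R^*,\qquad\mathbb E[X\varepsilon_t]=(1-\gamma\mu)\mu^t\mathcal R^*,\qquad\mathbb E[X\xi_t]=(\mu-a)\mu^t\mathcal R^* .$$
Induction on $t$ yields $\mathbb E[XS_t]=\mu^t\mathcal R^*$. Consequently, for every $t\ge0$,
$$\mathbb E[XR_{t+1}]=\mu^t\mathcal R^*\big((1-\gamma\mu)+\gamma\mu-1\big)=0 .$$

All of these variables are centered and jointly Gaussian, so $X$ is independent of the entire reward sequence. Since $X-S_0=U^*$ is a function of the rewards, $\mathbb E[X^2]=\mathbb E[XS_0]=\mathcal R^*$. The observed values are all zero. Thus, for any estimator $U$, the difference $U-U^*$ is independent of $X$, and
$$\mathbb E\big[(U-v_\pi(S_0))^2\big]=\mathcal R^*+\mathbb E\big[(U-U^*)^2\big].\tag{11}$$
This proves the lower bound.

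**Step 4: Uniqueness.** Suppose that $U^w$ is minimax, and let $u_t=w_t-\alpha\mu^t$. By (11), $\sum_tu_t\delta_t=0$ almost surely in the Gaussian MRP. There $\delta_t=\varepsilon_t+\gamma\xi_t-(1-\gamma a)S_t$. The spectral density of this process on the unit circle is
$$\mathbb E\,|\varepsilon_0+\psi(\omega)\xi_0|^2,\qquad\psi(\omega)=\frac{\gamma-\omega}{1-a\omega},\qquad|\omega|=1.$$
The map $\psi$ is injective because $\gamma a<1$, and $\xi_0$ has positive variance. The density therefore vanishes at no more than one point. Hence $\sum_tu_t\omega^t=0$ almost everywhere on the circle, which forces $u=0$. $\blacksquare$

### B.3 Proof of Proposition 3.6

**Upper bound.** The variable $U^*-v(S_0)$ has $L^2$ norm at most $\sqrt{\mathcal R^*}+\Delta\le2\Delta$. Truncation removes $\mu^T$ times a time-shifted copy of it. The triangle inequality gives the bound.

**Lower bound.** Fix $\sigma_1\in(0,\sigma)$. Take the Gaussian MRP of Appendix B.2 for the parameters $(\rho,\sigma_1,\Delta)$, and rename its states $Y_t$. Add independent $\mathcal N(0,\sigma^2-\sigma_1^2)$ noise to each reward. After regressing $\varepsilon_t$ on $\xi_t$, the new rewards take the form
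$$\tilde R_{t+1}=u(Y_{t+1}-aY_t)+\gamma Y_{t+1}-Y_t+\zeta_t.\tag{12}$$
Here $u$ is a constant, and the $\zeta_t$ are i.i.d. nondegenerate centered Gaussians that are independent of $(Y_t)$. They satisfy $u^2\Delta^2(1-a^2)+\operatorname{Var}\zeta_t=\sigma^2$.

The variable $X$ from Step 3 is independent of the original rewards and the added noise. If $U$ depends only on the $\tilde R_t$ and independent randomness, then $U+Y_0$ is the sum of $X$ and a variable independent of $X$. A centered Gaussian satisfies $\Pr(|X+w|>y)\ge\Pr(|X|>y)$ for all $w$ and $y$. So, for every $H>0$,
$$\mathbb E\min\{(U+Y_0)^2,H\}\ge\mathbb E\min\{X^2,H\}.\tag{13}$$

We now build a finite MRP. Its state consists of $K$ signs and a tag in $\{1,\dots,K\}$. At each step, each sign flips independently with probability $(1-a)/2$, and the tag is redrawn uniformly. The stationary distribution is uniform. The chain is reversible, and its nontrivial eigenvalues lie in $[0,a]$.

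Let $Y_t^K$ be $\Delta/\sqrt K$ times the sum of the signs. Define rewards by (12) with $Y^K$ in place of $Y$, and let $v\equiv0$. Then $v_\pi=-Y^K$, $\|e\|=\Delta$, and the Bellman noise has variance $\sigma^2$. This MRP belongs to $\mathcal M$ under every labeling of its states. Choose the labeling uniformly at random.

As $K\to\infty$ with $T$ fixed, we couple the two experiments as follows.

1. By the central limit theorem and Skorokhod's representation, we may take $(Y^K_t)_{t\le T}\to(Y_t)_{t\le T}$ almost surely.
2. Given these paths, the two reward vectors are Gaussian with the same nonsingular covariance, and the difference of their means tends to zero. They can be coupled to agree with probability tending to one.
3. The $T+1$ tags are distinct with probability tending to one. On that event, the observed labels form a uniformly random tuple of distinct labels, independent of $Y^K$ and the rewards.

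Thus, with probability $1-o(1)$, the estimator's input equals $(\tilde R_1,\dots,\tilde R_T)$ together with independent randomness. The loss $y\mapsto\min\{y^2,H\}$ is bounded and Lipschitz. By (13), the risk of any estimator, averaged over labelings, is at least $\mathbb E\min\{X^2,H\}-o(1)$, uniformly over estimators.

Let $K\to\infty$, then $H\to\infty$, and then $\sigma_1\to\sigma$. Since $\mathcal R^*$ is continuous in $\sigma$, the claim follows. $\blacksquare$

### B.4 Proof of Corollary 3.7

In the Gaussian MRP of Appendix B.2, write $\sum_tw_t\delta_t=-yS_0+W$, where $W$ is centered and independent of $S_0$. Then $y\ge1-\beta(w)>0$ and $V(w)\ge\mathbb E[W^2]$.

The backup $U^{sw}$ has risk $(1-sy)^2\Delta^2+s^2\mathbb E[W^2]$. This is minimized at some $s>0$, where it equals $\Delta^2h/(\Delta^2+h)$ with $h=\mathbb E[W^2]/y^2$. Equation (11) forces $h\ge\nu$, which proves the inequality. If equality holds, then $h=\nu$, and Step 4 shows that $sw_t=\alpha^*\mu^t$.

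Conversely, let $w_t=s\mu^t$ with $s>0$. By (7) and (9),
$$\langle Ae+Bq,e\rangle\ge k\|e\|^2,$$
so $1-\beta(w)\ge sk$. If $B>0$, then (9) also gives $\|q\|\ge\tau\|e\|$, and hence
$$\|e\|^2-\|q\|^2\le(1-\tau^2)\Delta^2=\tau^2\nu.$$
Whether or not $B>0$, Lemma 3.4(ii) therefore yields
$$V(w)\le s^2(A+B\tau)^2\nu=s^2k^2\nu\le(1-\beta(w))^2\nu.\qquad\blacksquare$$

### B.5 Proof of Proposition 3.8

The backup has the form $c_0v(S_0)+\sum_{j=1}^\ell c_jG^{(n_j)}$ with $\sum_{j=0}^\ell c_j=1$. We use a version of the zero-reward example of Daley et al. (2024a). Let the states be i.i.d. uniform signs, let all rewards be zero, and let $v(s)=\Delta s$. Then $v_\pi=0$ and $G^{(n)}=v(S_n)$. The risk is
$$\Delta^2\sum_{j=0}^\ell c_j^2\ge\frac{\Delta^2}{\ell+1}.$$
On the other hand, (3) gives $\mu=\Delta/(\sigma+\Delta)$, so $\mathcal R^*\le\nu(\mu)=\sigma(\sigma+2\Delta)$. $\blacksquare$

### B.6 Proof of Theorem 4.2

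Each $e_t$ has mean zero under $d$, and rollout $t$ is independent of $\theta_t$. Inequality (10) holds for errors of any norm, so we may apply it conditionally on $\theta_t$, with the parameters computed from $\Delta_t$. Its right side is affine and increasing in $\|e_t\|^2$. Thus, if $\mathbb E\|e_t\|^2\le\Delta_t^2$, the expected risk is at most $\mathcal R_t$. Equation (5) then gives $\mathbb E\|e_{t+1}\|^2\le\Delta_{t+1}^2$. The first claim follows by induction.

For $x\in[a,\mu]$,
$$\nu'(x)=\frac{2\sigma^2(\gamma-x)}{(1-\gamma x)^3}\le\frac{2\sigma^2}{(1-\gamma x)^2}.$$
Integrating from $a$ to $\mu$ and using (7), we obtain
$$\nu(\mu)-\nu_0\le\frac{2\sigma^2g}{1-\gamma a}\le2\Delta\sqrt{\nu_0}.$$
Hence $\Delta^2+\nu(\mu)\le(\Delta+\sqrt{\nu_0})^2$. Applying this with $\Delta_t$ in place of $\Delta$ gives
$$\Delta_t^2-\Delta_{t+1}^2\ge\frac1{L\,F(\Delta_t^2)},\qquad F(u)=\frac{(\sqrt u+\sqrt{\nu_0})^2}{u^2}.$$
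Since $F$ is decreasing, its integral over each interval $[\Delta_{t+1}^2,\Delta_t^2]$ is at least $1/L$. If $\Delta_t>\eta$, it follows that
$$\frac tL<\int_{\eta^2}^{\Delta^2}F(u)\,du\le2\log\frac\Delta\eta+\frac{4\sqrt{\nu_0}}\eta+\frac{\nu_0}{\eta^2}.$$
This proves the second claim. $\blacksquare$

### B.7 Proof of Theorem 4.3

**Upper bound.** Apply Lemma 3.4 with $x=a$, and let $z=-(Ae+Bq)$. Either $a=\gamma$ and $B=0$, or $a=\rho$ and $\langle q,e\rangle\ge0$. In both cases, $-\langle e,z\rangle\ge A\|e\|^2$. We also have $A\ge1/2$ and $\|z\|\le(A+B)\|e\|\le2\|e\|$.

The truncated sum $Z_T=\sum_{i<T}a^i\delta_i$ has conditional mean $z-a^TP^Tz$. With $k_T=A(1-4a^T)$, it therefore satisfies
$$-\mathbb E[e(S_0)Z_T]\ge k_T\|e\|^2 .$$
Equation (1) and the triangle inequality give
$$\sqrt{\mathbb E[Z_T^2]}\le A\sqrt{\nu_0}+\frac{2\|e\|}{1-a}.$$

Use the update $\theta_{t+1}=\theta_t+Z_T\,\phi(S_0)/(k_T(t+1))$, and let $u_t$ be the worst-case value of $\mathbb E\|e_t\|^2$. Each $u_t$ is finite. For every $\iota>0$, there is a constant $C_\iota$ such that, for $t\ge1$,
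$$u_{t+1}\le\Big(1-\frac2{t+1}+\frac{C_\iota}{(t+1)^2}\Big)u_t+\frac{(1+\iota)DA^2\nu_0}{k_T^2(t+1)^2}.$$
Chung's (1954) lemma states that if $u_{t+1}\le(1-c_1/t)u_t+c_2/t^2$ for all large $t$, with $c_1>1$, then $\limsup_t tu_t\le c_2/(c_1-1)$. Apply it with $c_1=2-\iota$ and let $\iota\to0$. This gives $\limsup_t tu_t\le D\nu_0/(1-4a^T)^2$.

**Lower bound.** The idea is that the observed values reveal the later feature vectors along only one direction.

*Step 1: The instances.* Let the state space be the sphere of radius $\sqrt D$ in $\mathbb R^D$, with the uniform distribution and $\phi(s)=s$. One transition runs spherical Brownian motion for the time that makes $\mathbb E[S_1\mid S_0]=aS_0$. If $a=0$, the state is resampled independently. Spherical harmonics of degree $j\ge1$ have eigenvalue
$$a_j=a^{j(j+D-2)/(D-1)}\le a^j.$$
Hence Assumption 3.3 holds.

Fix $\sigma_1\in(0,\sigma)$, and put $\kappa=1-\gamma a$. For $|\theta|\le r$, define
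$$R_{i+1}=\kappa\,\theta^\top S_i+\sigma_1\zeta_i,$$
where the $\zeta_i$ are independent standard Gaussians. Then $v_\pi=v_\theta$, and the Bellman noise has variance $\sigma_1^2+\gamma^2(1-a^2)|\theta|^2$. All of these instances are admissible when $r$ is small.

*Step 2: What the values reveal.* Consider one rollout. Let $W$ consist of all earlier observations, the learner's randomness, $S_0$, $\vartheta$, and the values $\vartheta^\top S_i$. Given the earlier observations, the law of the other components of $W$ does not depend on $\theta$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{S_0,\vartheta\}$. The reflection $2\Pi-I$ fixes $S_0$, preserves the transition kernel, and leaves the observed values unchanged. Therefore $\mathbb E[S_i\mid W]=\mathbb E[\Pi S_i\mid W]$.

For a unit vector $u$, the function $(u^\top s)^2-1$ is a spherical harmonic of degree two. Hence
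$$\mathbb E[(u^\top S_i)^2\mid S_0]=1+a_2^i\big((u^\top S_0)^2-1\big).$$
The vector $\vartheta$ is chosen before the later states are drawn. We may therefore sum this identity over an orthonormal basis of the span. With Jensen's inequality, this gives
$$\mathbb E\,\big|\mathbb E[S_i\mid W]\big|^2\le\mathbb E|\Pi S_i|^2\le2+Da^{2i}.$$

Let $M$ be the matrix with rows $\kappa S_0^\top,\dots,\kappa S_{T-1}^\top$, and let $\bar M=\mathbb E[M\mid W]$. Its Frobenius norm satisfies
$$\mathbb E\|\bar M\|_F^2\le\kappa^2\Big(\frac D{1-a^2}+2T\Big)\le\frac{\sigma^2(D+2T)}{\nu_0}.\tag{14}$$

*Step 3: Fisher information.* The reward vector is $R=M\theta+\sigma_1\zeta$. Given $W$, it is a Gaussian mixture whose mixing law does not depend on $\theta$. Also $\|M\|_F\le C:=\sqrt{TD}$, so we may differentiate its density under the integral. Its score is
$$\sigma_1^{-2}\,\mathbb E[M^\top(R-M\theta)\mid R,W]=\sigma_1^{-1}\,\mathbb E[\bar M^\top\zeta\mid R,W]+\sigma_1^{-2}\,\mathbb E[(M-\bar M)^\top(R-M\theta)\mid R,W].$$
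The noise $\zeta$ is independent of $W$. By Jensen's inequality, the first term has second moment at most $\sigma_1^{-2}\,\mathbb E\|\bar M\|_F^2$.

For the second term, put $y=(2Cr|R|+C^2r^2)/\sigma_1^2$. By Bayes' rule, the density of $M$ given $(R,W)$, relative to its law given $W$, lies between $\exp(-y)$ and $\exp(y)$. The second term therefore has norm at most
$$\sigma_1^{-2}\big(C(\exp(y)-1)|R|+2C^2r\big).$$
Since $|R|\le\sigma_1|\zeta|+Cr$, dominated convergence shows that this tends to zero in $L^2$ as $r\to0$. The convergence is uniform over learners, rollouts, and $|\theta|\le r$.

By (14), the score of each rollout has second moment at most
$$J_r=\frac{\sigma^2(D+2T)}{\sigma_1^2\,\nu_0}+o(1)\qquad(r\to0).$$
Scores from successive rollouts are martingale differences. The Fisher information $I_t(\theta)$ of $t$ rollouts therefore has trace at most $tJ_r$.

*Step 4: The van Trees inequality.* Choose a smooth prior density $\varpi$ that is supported in the ball of radius $r$ and has $I_\varpi=\int|\nabla\varpi|^2/\varpi<\infty$. The multivariate van Trees inequality (Gill & Levit, 1995) states that every estimator satisfies
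$$\int\mathbb E_\theta|\hat\theta_t-\theta|^2\,\varpi(\theta)\,d\theta\ge\frac{D^2}{\int\operatorname{tr}I_t(\theta)\,\varpi(\theta)\,d\theta+I_\varpi}.$$
Hence $\mathcal E_t\ge D^2/(tJ_r+I_\varpi)$. Multiply by $t$, and let $t\to\infty$, then $r\to0$, and then $\sigma_1\to\sigma$. We obtain
$$\liminf_{t\to\infty}t\,\mathcal E_t\ge\frac{D^2\nu_0}{D+2T}.\qquad\blacksquare$$

### B.8 Proof of Proposition 4.4

Use the spherical chain of Appendix B.7 with $a=\rho$. Fix $\theta^*$ with $|\theta^*|=\Delta$, and let
$$R_{i+1}=\theta^{*\top}(S_i-\gamma S_{i+1})+\sigma\zeta_i.$$
Then $v_\pi=v_{\theta^*}$, and the Bellman noise $\sigma\zeta_i$ is independent of the states. Every linear error $e$ satisfies $Pe=\rho e$.

For $Z=G^{(n)}-v(S_0)$, define
$$k_n=1-(\gamma\rho)^n,\qquad\nu_n=\frac{\sigma^2\sum_{i<n}\gamma^{2i}}{k_n^2}.$$
Then $\mathbb E[Z\mid S_0]=-k_ne(S_0)$ and $\mathbb E[Z^2]\ge k_n^2(\|e\|^2+\nu_n)$. The definition of $c$ is equivalent to $c=\sup_{n\ge1}\nu_0/\nu_n$.

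Let $u_t=\mathbb E\|e_t\|^2$ and $n=n_t$. Since (5) is an equality and the schedules are deterministic,
$$u_{t+1}\ge u_t+\frac{-2\alpha_tk_nu_t+\alpha_t^2k_n^2(u_t+\nu_n)}D\ge u_t-\frac{u_t^2}{D(u_t+\nu_n)}\ge u_t-\frac{u_t^2}{u_t+D\nu_0/c}.$$
Thus $1/u_{t+1}\le1/u_t+c/(D\nu_0)$. Summing from $u_0=\Delta^2$ proves the bound.

The ratio $\nu_0/\nu_n$ is the squared cosine of the angle between the sequences $(\gamma^i\mathbf 1_{i<n})_{i\ge0}$ and $(\rho^i)_{i\ge0}$. It is below one for every $n$ because $\rho>0$. As $n\to\infty$, it tends to
$$\frac{(1-\rho^2)(1-\gamma^2)}{(1-\gamma\rho)^2},$$
which is below one because $\rho\ne\gamma$. Hence $c<1$.

Finally, when $\gamma=1$, setting $y=n\log(1/\rho)$ gives
$$\frac{\nu_0}{\nu_n}=\frac{(1+\rho)\log(1/\rho)}{1-\rho}\cdot\frac{(1-\exp(-y))^2}{y}.$$
As $\rho\to1$, the first factor tends to $2$ and the spacing of the available values of $y$ tends to zero. This gives the stated limit. $\blacksquare$
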